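\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Timely Updating by Permuting Intervals:\\ A Short Proof of the Infinite Battery Capacity\\ and State Amplification Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The timings of status updates can convey both a message and information about the energy that powers them. Ozel, Yener and Ulukus characterized the capacity and the state amplification region of the noiseless binary energy harvesting channel with an infinite battery and i.i.d.\ arrivals, under constraints on peak and average age of information. We give a short, complete proof of both results, with the ages measured over the codeword as the blocklength grows. The converse applies Gibbs' inequality to the histogram of the update intervals. The code sends permutations of one fixed list of intervals, and pauses between them when the battery is low. The proof needs no equivalent timing channel, no random codebook and no long saving phase. It includes the boundary values of the age constraints, and it yields perfect state masking as a special case.
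\end{abstract}

\section{Introduction}

An energy harvesting sensor keeps its receiver up to date by spacing its updates evenly. To send information through the same updates, it has to space them unevenly. The spacing may also reveal the energy arrivals, which the sensor may wish to disclose (state amplification \cite{kim}) or to hide (state masking \cite{merhav}). With freshness measured by the age of information (AoI), these goals compete for a single resource, the sequence of intervals between updates.

In this paper, we give an elementary proof of the infinite battery characterization of this trade-off due to Ozel, Yener and Ulukus \cite[Theorems~1 and~2]{oyu}. For a noiseless binary channel with i.i.d.\ arrivals, the capacity is the largest value of $H(V)/\E[V]$ over interval distributions that meet the energy and age constraints. This capacity can be divided in any way between the message and the energy state, up to the entropy of the state.

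Without age constraints, the infinite battery capacity was found for the Gaussian channel in \cite{ou}, and the amplification and masking regions of the binary channel were found in \cite{itw}. AoI minimization without a message is treated in \cite{wu}, and the age-rate trade-off with a unit battery in \cite{baknina}. The proofs in \cite{oyu} are sketches, and we know of no complete version in print. They pass to a timing channel through the equivalence lemma of \cite{unit}, run the random coding based save-and-transmit scheme of \cite{ou} with a margin $\epsilon$ in the mean interval, and combine the converse of \cite{itw} with the same equivalence. None of these three results involves age, so each has to be adapted. For instance, saving silently for $s$ out of $n$ slots adds about $s^2/2n$ to the average AoI. This is not negligible when $s$ is of the order $\sqrt n$ of the energy fluctuations.

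We replace these steps by two observations. First, the intervals of any code can be pooled into one histogram, which obeys the constraints in the limit and bounds the output entropy at every blocklength. Second, permuting a list of intervals changes neither its duration, nor its energy, nor its age. If every permutation begins with an update, the transmitter can also pause between permutations without confusing the receiver. A shortage of energy then causes only a delay, so there is no outage to prevent and no margin to keep.

The ingredients are classical. The entropy bound is the Kraft-type argument for noiseless channels with unequal symbol durations \cite{shannon,csiszar}. Permutation codes go back to \cite{slepian}, and subblocks of constant composition were used to regulate energy in \cite{tandon}. The leading update is the start bit of asynchronous serial links. From the outline in \cite{oyu} we keep the idea of describing earlier arrivals in later symbols, and our use of Fano's inequality is the usual one in state amplification \cite{kim,itw}. Besides textbook facts on entropy and limits, we use only Hoeffding's inequality \cite{hoeffding}: a sum $S$ of $r$ independent Bernoulli$(q)$ variables satisfies
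\begin{align}
\Pb[S\le qr-x]\le e^{-2x^2/r},\qquad x\ge 0. \label{hoef}
\end{align}

\section{System Model}

The energy arrivals $E_t$ are i.i.d.\ Bernoulli$(q)$ with $0<q\le1$. The message $W$ is uniform on $M$ values and independent of the arrivals. In slot $t$, the encoder chooses $X_t\in\{0,1\}$, possibly at random, from $W$ and $E^t$. The symbol ``1'' is an update and uses one unit of energy. The battery starts at $B_1=0$ and must obey
\begin{align}
B_{t+1}=B_t+E_t-X_t\ge0 .
\end{align}
The receiver sees $Y^n=X^n$ and decodes $W$ with error probability $P_e$. Our codes will satisfy $X_t\le B_t$ and will not use $E_t$ in slot $t$, so the order of harvesting and transmitting within a slot is immaterial. We write $\log$ for $\log_2$ and $H_b$ for the binary entropy function.

Reference \cite{oyu} does not spell out the definition of a code. We evaluate its age expressions over the same $n$ slots on which it defines the state information. The updates in $X^n$ cut $[0,n+1]$ into intervals of lengths $V_1,\dots,V_N$, where
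\begin{align}
N=1+\sum_{t=1}^nX_t,\qquad \sum_{i=1}^NV_i=n+1 .
\end{align}
These lengths determine $X^n$. Dropping constant offsets as in \cite{oyu}, the peak AoI and the average AoI of a code are
\begin{align}
A_p^{(n)}=\E\left[\frac{\sum_iV_i}{N}\right],\qquad
A_a^{(n)}=\E\left[\frac{\sum_iV_i^2}{2\sum_iV_i}\right]. \label{ages}
\end{align}

A rate $R\ge0$ is \emph{achievable} if there is a sequence of codes, indexed by $n$, with $P_e\to0$, $\liminf\frac1n\log M\ge R$ and
\begin{align}
\limsup_{n\to\infty}A_p^{(n)}\le c_p,\qquad \limsup_{n\to\infty}A_a^{(n)}\le c_a. \label{agec}
\end{align}
The capacity is the supremum of the achievable rates. A pair $(R,\Delta)$ is achievable if, in addition,
\begin{align}
\tfrac1nI(E^n;X^n)\to\Delta. \label{delta}
\end{align}
It is enough to meet the rate, age and information requirements up to errors that vanish along a family of code sequences $j=1,2,\dots$, since $j$ can then be made to grow sufficiently slowly with $n$. We call this standard step \emph{diagonalization}.

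\section{Infinite Battery Case: $B_{max}=\infty$}

\subsection{Channel Capacity under AoI Constraints}

For a PMF $p$ on $\{1,2,\dots\}$ with finite mean, and $V\sim p$, let
\begin{align}
\mu(p)=\E[V],\quad a(p)=\frac{\E[V^2]}{2\E[V]},\quad h(p)=\frac{H(V)}{\E[V]}.
\end{align}
We call $p$ \emph{feasible} if
\begin{align}
1/q\le\mu(p)\le c_p,\qquad a(p)\le c_a .
\end{align}
Either of $c_p$ and $c_a$ may be infinite. We assume throughout that a feasible $p$ exists. This holds on the whole range considered in \cite{oyu}, namely $c_p\ge1/q$ and $c_a\ge a(p_0)$, where $p_0$ is the PMF on $\{\lfloor1/q\rfloor,\lceil1/q\rceil\}$ with mean $1/q$.

\begin{Theorem}\label{thm1}
The capacity under the age constraints (\ref{agec}) is
\begin{align}
C=C(c_p,c_a,q)=\max_{p\ \mathrm{feasible}}\ \frac{H(V)}{\E[V]}. \label{cap}
\end{align}
\end{Theorem}

We prove the converse here and achievability in the next subsection. We first record a routine compactness fact. Applied to a maximizing sequence, it also shows that the maximum in (\ref{cap}) is attained.

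\begin{Lemma}\label{closed}
Suppose that $\liminf\mu(p_n)\ge1/q$, $\limsup\mu(p_n)\le c_p$ and $\limsup a(p_n)\le c_a$. Then $\limsup h(p_n)\le h(p)$ for some feasible $p$.
\end{Lemma}

\begin{Proof}
Pass to a subsequence on which $h(p_n)$ tends to its upper limit, $1/\mu(p_n)$ tends to some $\rho$, and $p_n$ converges pointwise.

Let $c_a=\infty$. The geometric PMF has the largest entropy for a given mean, so $\lim h(p_n)\le H_b(\rho)$. Take $p$ geometric with mean $1/\rho$ if $\rho>0$, and take any feasible $p$ if $\rho=0$.

Let $c_a<\infty$, and take $p$ to be the pointwise limit. Since $\E[V]^2\le\E[V^2]$, the second moment of $p_n$ is at most $4a(p_n)^2$, which is eventually below a constant $K$. Thus $\sum_{v>L}vp_n(v)\le K/L$ for every $L$, so $p$ is a PMF and $\mu(p_n)\to\mu(p)$. Fatou's lemma gives $a(p)\le c_a$, so $p$ is feasible. Finally, $p_n(v)\le K/v^2$ and $-x\log x\le2x^{2/3}$, so $h(p_n)\to h(p)$ by dominated convergence.
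\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm1}, converse]
Given a code, let $N_v$ be the number of intervals of length $v$, and form the pooled histogram
\begin{align}
p_n(v)=\E[N_v]/\E[N].
\end{align}
Then $\mu(p_n)=(n+1)/\E[N]$. Each update needs an arrival, so $\E[N]\le1+nq$. Together with Jensen's inequality, this gives
\begin{align}
\frac{n+1}{nq+1}\le\mu(p_n)\le A_p^{(n)},\qquad a(p_n)=A_a^{(n)}. \label{pooled}
\end{align}

For a binary string $x^n$ with intervals $v_1,v_2,\dots$, let $Q(x^n)=\prod_ip_n(v_i)$. This is the probability that an i.i.d.\ sequence with law $p_n$ begins with these intervals. The intervals of every string sum to $n+1$, so these events are disjoint and $\sum_{x^n}Q(x^n)\le1$. By Gibbs' inequality,
\begin{align}
H(X^n)&\le\E[-\log Q(X^n)]\nonumber\\
&=-\sum_v\E[N_v]\log p_n(v)=(n+1)\,h(p_n).
\end{align}
By (\ref{pooled}) and Lemma~\ref{closed}, any code sequence satisfying (\ref{agec}) therefore has
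\begin{align}
\limsup_{n\to\infty}\tfrac1nH(X^n)\le C. \label{ent}
\end{align}
Since $I(W;X^n)\le H(X^n)$, Fano's inequality
\begin{align}
(1-P_e)\log M\le1+I(W;X^n) \label{fano}
\end{align}
now gives $R\le C$.
\end{Proof}

\subsection{The Permute-and-Pause Policy}

Take a list of $k$ positive integers with sum $\ell$ and sum of squares $\sigma$. Write an entry $v$ as a ``1'' followed by $v-1$ zeros. Each ordering of the list becomes a binary \emph{word} that has length $\ell$, contains $k$ ones and begins with a one. Let $\cD$ be the set of these words. For example, the list $1,2,3$ gives six words, including $110100$ and $100101$. Rounding a feasible PMF produces the lists we need.

\begin{Lemma}\label{list}
For every feasible $p$, there is a sequence of lists with $k\le q\ell$ along which $\ell\to\infty$, $\ell/k\to\mu(p)$,
\begin{align}
\limsup\frac{\sigma}{2\ell}\le a(p),\qquad \liminf\frac{\log|\cD|}{\ell}\ge h(p).
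\end{align}
\end{Lemma}

\begin{Proof}
Put $\lfloor jp(v)\rfloor$ copies of each $v$ in the $j$th list. By dominated convergence, $k/j\to1$ and $\ell/j\to\mu(p)\ge1/q$, so $k-q\ell\le o(j)$. Fix an integer $u>1/q$. Appending a copy of $u$ lowers $k-q\ell$ by $qu-1>0$, so $o(j)$ copies ensure $k\le q\ell$. Both limits are unchanged, $\sigma\le j\E[V^2]+o(j)$, and the multiplicity $k_v$ of each $v$ satisfies $k_v/j\to p(v)$.

We have $|\cD|=k!/\prod_vk_v!$, and treating all entries above a fixed $L$ as identical can only lower this count. Stirling's formula then gives $\liminf\frac1j\log|\cD|\ge-\sum_{v\le L}p(v)\log p(v)$. Let $L\to\infty$.
\end{Proof}

The policy has one rule. \emph{In a slot $t$ with no word in progress, start the next word if $B_t\ge k$, and otherwise send ``0''.} We call slots of the second kind \emph{idle}. The energy for a word is in the battery when the word starts, so it is never interrupted. The receiver skips zeros until it sees a one, reads $\ell$ symbols starting from that one, and repeats. It thus recovers every completed word exactly.

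It remains to show that pausing costs nothing in the limit. Let $\cZ$ be the set of idle slots among the first $n$, and let $Z=|\cZ|$.

\begin{Lemma}\label{pause}
Fix a list with $k\le q\ell$. There are events $G_n$ with $\Pb[G_n^c]\le n^{-2}$ on which $Z=O(\sqrt{n\log n})$, with a constant depending only on $q$ and the list. Moreover, however the words are chosen,
\begin{align}
A_p^{(n)}\to\frac{\ell}{k},\qquad A_a^{(n)}\to\frac{\sigma}{2\ell}. \label{limages}
\end{align}
\end{Lemma}

\begin{Proof}
Let $G_n$ be the event that, for every $r$, any $r$ consecutive slots among the first $n$ contain at least $qr-\sqrt{2r\ln n}$ arrivals. There are at most $n^2$ such windows, and by (\ref{hoef}) each fails with probability at most $n^{-4}$. Assume that $G_n$ holds.

Slot 1 is idle; let $t\le n$ be the last idle slot. The $t-Z$ non-idle slots before it form complete words, which use $k(t-Z)/\ell\le q(t-Z)$ units of energy. Hence
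\begin{align}
k>B_t\ge q(t-1)-\sqrt{2n\ln n}-q(t-Z),
\end{align}
that is, $Z<1+(k+\sqrt{2n\ln n})/q$. Also, if $r+1$ consecutive slots are idle, the first $r$ of them contain fewer than $k$ arrivals. Then $qr-\sqrt{2r\ln n}<k$, so every run of idle slots has length $O(\log n)$.

Deleting the idle slots from $X^n$ leaves $\lfloor(n-Z)/\ell\rfloor$ complete words and at most one partial word, with all intervals of length at most $\ell$. Putting back a maximal run of $r$ idle slots lengthens one interval, a different one for each run, and raises its square by at most $r(2\ell+r)$. The total increase is $O(Z\log n)=o(n)$. Thus, uniformly on $G_n$,
\begin{align}
N=\frac{nk}{\ell}+o(n),\qquad \sum_iV_i^2=\frac{n\sigma}{\ell}+o(n).
\end{align}
Both ratios in (\ref{ages}) are always at most $n+1$, so $G_n^c$ contributes at most $(n+1)/n^2$ to their expectations. This proves (\ref{limages}).
\end{Proof}

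\begin{Proof}[Proof of Theorem~\ref{thm1}, achievability]
Apply Lemma~\ref{list} to a maximizer in (\ref{cap}), and fix one of the lists. Let the message be a sequence of
\begin{align}
b=\lfloor(n-n^{2/3})/\ell\rfloor \label{b}
\end{align}
words of $\cD$, and send it by the policy, followed by repetitions of a fixed word. For large $n$, all $b$ words are completed on $G_n$, so $P_e\le n^{-2}$. The rate tends to $\frac1\ell\log|\cD|$, and the ages are given by (\ref{limages}). Diagonalization over the lists achieves $C$.
\end{Proof}

Note that Lemma~\ref{pause} allows $k=q\ell$, so the boundary cases $c_p=1/q$ and $c_a=a(p_0)$ need no separate treatment.

We also note, although the theorems do not use it, that the limits in (\ref{limages}) are the same if the policy runs forever and the ages are averaged over the first $m\to\infty$ intervals, as they are written in \cite{oyu}. Let $T_m$ be the time of the $m$th update, and put $n=2\ell m$. On $G_n$, the count above shows that these intervals have sum $m\ell/k+o(m)$ and sum of squares $m\sigma/k+o(m)$. Both age ratios are at most $T_m$, and for large $m$ and all $t\ge n$ we have $\Pb[T_m>t]\le\Pb[G_t^c]\le t^{-2}$. Hence $G_n^c$ contributes at most $1/n+\sum_{t\ge n}t^{-2}\to0$.

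\subsection{State Amplification and Masking}

The same policy gives the full region once part of each word is set aside for the energy arrivals.

\begin{Theorem}\label{thm2}
Under the age constraints (\ref{agec}), a pair $(R,\Delta)$ with $R\ge0$ is achievable if and only if
\begin{align}
R+\Delta\le C(c_p,c_a,q),\qquad 0\le\Delta\le H_b(q). \label{region}
\end{align}
\end{Theorem}

\begin{Proof}
\emph{Converse.} We have $0\le I(E^n;X^n)\le nH_b(q)$. Since $W$ and $E^n$ are independent,
\begin{align}
I(E^n;X^n)\le I(E^n;X^n|W)\le H(X^n|W). \label{indep}
\end{align}
Adding (\ref{fano}) gives $(1-P_e)\log M+I(E^n;X^n)\le1+H(X^n)$, and (\ref{ent}) yields $R+\Delta\le C$.

\emph{Achievability.} Fix a list as in the proof of Theorem~\ref{thm1}, integers $M_1,M_2\ge1$ with $M_1M_2\le|\cD|$, an integer $s\le\ell$, and a map $f:\{0,1\}^s\to\{1,\dots,M_2\}$. Label $M_1M_2$ distinct words by the pairs in $\{1,\dots,M_1\}\times\{1,\dots,M_2\}$. With $b$ as in (\ref{b}), let the message be $W=(W_1,\dots,W_b)\in\{1,\dots,M_1\}^b$. For $i\le b$, send the word labeled $(W_i,F_i)$, where $F_1=1$ and
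\begin{align}
F_{i+1}=f(E_{(i-1)s+1},\dots,E_{is}).
\end{align}
Afterwards, repeat a fixed word. The encoder is causal, since word $i+1$ starts after slot $i\ell\ge is$.

For large $n$, the receiver recovers $W$ and $F^b$ on $G_n$. Thus $P_e\to0$, and $H(F^b|X^n)=o(n)$ by Fano's inequality. Since $\E[Z]=o(n)$, subadditivity and concavity of entropy give $H(\cZ)\le nH_b(\E[Z]/n)=o(n)$. Now $F^b$ is a function of $E^n$, and $X^n$ is a function of $(W,F^b,\cZ)$. Using (\ref{indep}), we get
\begin{align}
H(F^b)-H(F^b|X^n)&\le I(E^n;X^n)\nonumber\\
&\le H(F^b)+H(\cZ).
\end{align}
As $H(F^b)=(b-1)H(f(E^s))$, these codes attain the pair
\begin{align}
\left(\frac{\log M_1}{\ell},\ \frac{H(f(E^s))}{\ell}\right) \label{pair}
\end{align}
with the ages in (\ref{limages}). We now choose the parameters along the lists of Lemma~\ref{list} and diagonalize.

The choice $M_1=|\cD|$, $M_2=1$ achieves $(R,0)$ for all $R\le C$. Next, let $0<\Delta\le H_b(q)$ and $R+\Delta<C$. Pick $\gamma$ with $\Delta<\gamma<C-R$, and set
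\begin{align}
M_1=\lceil2^{\ell R}\rceil,\quad M_2=\lceil2^{\ell\gamma}\rceil,\quad s=\lfloor\ell\Delta/H_b(q)\rfloor .
\end{align}
Then $s\le\ell$, and eventually $M_1M_2\le|\cD|$. Rank the strings $e\in\{0,1\}^s$ by decreasing probability $P(e)=\Pb[E^s=e]$, and let $f(e)$ be the smaller of $M_2$ and the rank of $e$. If $f(e)=M_2$, then $P(e)\le1/M_2\le2^{-\ell\gamma}$. By the law of large numbers, $-\frac1\ell\log P(E^s)\to\Delta<\gamma$ in probability, so $\delta=\Pb[f(E^s)=M_2]\to0$. Every other value of $f$ determines $e$, and therefore
\begin{align}
0\le sH_b(q)-H(f(E^s))=H(E^s|f(E^s))\le s\delta .
\end{align}
Hence (\ref{pair}) tends to $(R,\Delta)$, and this pair is achievable. Finally, a pair in (\ref{region}) with $\Delta>0$ and $R+\Delta=C$ is the limit of the achievable pairs $(\lambda R,\lambda\Delta)$ as $\lambda\uparrow1$, so it is achievable by diagonalization.
\end{Proof}

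The converse bounds $R+\Delta\le C$ and $\Delta\le H_b(q)$ use only $\liminf\frac1nI(E^n;X^n)\ge\Delta$. Thus (\ref{region}) is the amplification region whether $\Delta$ is read as an exact value, as in (\ref{delta}), or as a nonnegative target to be met or exceeded. The point $(C,0)$ is the masking statement of \cite{oyu}: the information leaked per slot can be made to vanish at the full age constrained capacity.

\section{Conclusion}

We proved the age constrained capacity formula and the state amplification region of \cite{oyu}, together with perfect masking, for the noiseless binary channel with an infinite battery and i.i.d.\ arrivals. Both directions rest on the fact that energy and age depend on the update intervals only through their histogram. Pooling the histogram gives the converse. Fixing it and signaling through the order of the intervals gives the code, and a leading update in each word turns energy shortages into pauses that cost neither rate nor age in the limit.

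\begin{thebibliography}{99}

\bibitem{kim} Y.-H. Kim, A. Sutivong, and T. M. Cover. State amplification. \emph{IEEE Trans. on Information Theory}, 54(5):1850--1859, 2008.

\bibitem{merhav} N. Merhav and S. Shamai. Information rates subject to state masking. \emph{IEEE Trans. on Information Theory}, 53(6):2254--2261, 2007.

\bibitem{oyu} O. Ozel, A. Yener, and S. Ulukus. State amplification and masking while timely updating. arXiv:2202.11682, 2022.

\bibitem{ou} O. Ozel and S. Ulukus. Achieving AWGN capacity under stochastic energy harvesting. \emph{IEEE Trans. on Information Theory}, 58(10):6471--6483, 2012.

\bibitem{itw} K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus. State amplification and state masking for the binary energy harvesting channel. In \emph{IEEE ITW}, 2014.

\bibitem{wu} X. Wu, J. Yang, and J. Wu. Optimal status update for age of information minimization with an energy harvesting source. \emph{IEEE Trans. on Green Communications and Networking}, 2(1):193--204, 2018.

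\bibitem{baknina} A. Baknina, O. Ozel, J. Yang, S. Ulukus, and A. Yener. Sending information through status updates. In \emph{IEEE ISIT}, 2018. arXiv:1801.04907.

\bibitem{unit} K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus. The binary energy harvesting channel with a unit-sized battery. \emph{IEEE Trans. on Information Theory}, 63(7):4240--4256, 2017.

\bibitem{shannon} C. E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal}, 27:379--423, 1948.

\bibitem{csiszar} I. Csisz\'ar. Simple proofs of some theorems on noiseless channels. \emph{Information and Control}, 14:285--298, 1969.

\bibitem{slepian} D. Slepian. Permutation modulation. \emph{Proceedings of the IEEE}, 53(3):228--236, 1965.

\bibitem{tandon} A. Tandon, M. Motani, and L. R. Varshney. Subblock-constrained codes for real-time simultaneous energy and information transfer. arXiv:1506.00213, 2015.

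\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\end{document}
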